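# Global dynamics of a Hebbian/anti-Hebbian network with surplus neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural circuit does not know in advance how many dimensions its input will occupy. The Hebbian/anti-Hebbian network of Pehlevan et al. learns principal subspaces with local rules, but its convergence theory assumes that the input spans at least as many dimensions as there are neurons. Here we determine what the continuum limit does when the input spans fewer. For almost every initialization, the outcome is decided by the relative speed of the two kinds of synapses. If the recurrent synapses are faster, the weights converge but the neural filters diverge exponentially. If they are slower, the weights stay in a compact set and never stop moving. The filters converge only when the two timescales are equal. For rank-one inputs and slow recurrent synapses, we find an explicit rotating solution, given by the zeros of a Laguerre polynomial, and prove that it is locally exponentially stable for any number of neurons.

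## 1 Introduction

The size of a neural population is set by anatomy, whereas the dimension of its input is set by the environment. A theory of self-organization should therefore cover circuits that have more neurons than their input requires.

Oja [1] showed that one Hebbian neuron can extract a principal component. Pehlevan et al. [2, 3] derived a network of $k$ neurons, with Hebbian feedforward and anti-Hebbian recurrent synapses, that extracts a principal subspace. Its dynamics depend on a timescale ratio $\tau$, and the two kinds of synapses evolve equally fast when $\tau=\frac12$. Linear stability was characterized in [3], and Centorrino et al. [4] studied the limit $\tau\to0$. Lipshutz and Lipshutz [5] analyzed the global dynamics at $\tau=\frac12$ through an exact decay law. They regarded this value as a simplifying restriction and conjectured similar behavior for all $\tau\le\frac12$.

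These analyses require an input covariance of rank at least $k$. If the rank is smaller, the dynamics have no equilibrium at all. Pehlevan and Chklovskii [6] handle an unknown input dimension by changing the learning rules. To our knowledge, it has not been asked what the original network does with its surplus neurons.

We answer this question for every $\tau>0$ and find that $\tau=\frac12$ is a critical point. It is the only ratio at which the neural filters converge.

Several earlier observations are related. The linear stability threshold of [3] tends to $\frac12$ as the $k$th input eigenvalue tends to zero, although this does not say where trajectories go. Leen [7] found limit cycles in other Hebbian/anti-Hebbian networks by local bifurcation analysis. Qin et al. [8] explained representational drift by noise in the synaptic updates, whereas the motion found here needs no noise. The divergence for $\tau<\frac12$ resembles estimator windup in adaptive control [9].

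## 2 Hebbian/anti-Hebbian network model

The network has $k$ neurons and $n>k$ inputs. Its feedforward weights $W$ and recurrent weights $-M$ satisfy $(W,M)\in\mathcal D:=\mathbb R^{k\times n}\times\mathcal S^k_{++}$, where $\mathcal S^k_{++}$ denotes the positive definite matrices. The response to an input $x$ is $Fx$, and the rows of $F:=M^{-1}W$ are the neural filters. For inputs with covariance $A$, the continuum limit of the learning rules is [3, 5]

$$
\frac12\frac{dW}{dt}=FA-W,\qquad \tau\frac{dM}{dt}=FAF^\top-M. \tag{1}
$$

The second equation gives $M(t)\succeq e^{-t/\tau}M(0)$. Hence $W$ solves a linear equation with locally bounded coefficients, and solutions exist in $\mathcal D$ for all $t\ge0$.

We assume that $A$ has rank $r$ with $1\le r<k$. Choose input coordinates in which $A=\operatorname{diag}(\Lambda,0)$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $\lambda_1\ge\dots\ge\lambda_r>0$. Split $W=(W_\parallel,W_\perp)$ and $F=(F_\parallel,F_\perp)$ accordingly. Then $F_\parallel$ gives the responses to familiar stimuli, and $F_\perp$ gives the responses to stimuli that are absent during learning. Define

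$$
\mathcal N:=\{(W,M)\in\mathcal D:\ M\text{ has an eigenvector }v\text{ with }W_\parallel^\top v=0\}.
$$

This is the exceptional set of [5], with $W_\parallel$ in place of $W$. Throughout, $\|\cdot\|$ is the Frobenius norm.

## 3 Three regimes of the synaptic dynamics

Our main result classifies the long-time behavior of (1).

**Theorem 1.** *Suppose $1\le r<k<n$ and $\tau>0$. There is a Lebesgue null set $\mathcal Z\subset\mathcal D$ such that every solution starting outside $\mathcal Z$ behaves as follows.*

*(i) If $\tau<\frac12$, then for some $k\times r$ matrix $Q$ with $Q^\top Q=I_r$,*

$$
F_\parallel\to Q,\qquad W\to(Q\Lambda,0),\qquad M\to Q\Lambda Q^\top. \tag{2}
$$

*The filters diverge, and $e^{-(1/\tau-2)t}F(t)$ has a finite nonzero limit.*

*(ii) If $\tau=\frac12$, then (2) holds and $F$ converges. The rows of its limit are not orthonormal.*

*(iii) If $\tau>\frac12$, one can take $\mathcal Z=\mathcal N$. The solution eventually stays in a compact subset of $\mathcal D$, and there is $c=c(\Lambda,k,\tau)>0$ such that for all large $t$,*

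$$
M(t)\succeq cI_k,\qquad \|dM/dt\|\ge c/\tau .
$$

*None of $W$, $M$ and $F$ converges, although $F_\perp\to0$. The squared singular values $g_1,\dots,g_r$ of $F_\parallel$ are less than $2\tau$ from some time $t_0$ on, and*

$$
\lim_{T\to\infty}\frac1T\int_{t_0}^T\sum_{i=1}^r\frac{(2\tau-1)\,g_i(t)}{2\tau-g_i(t)}\,dt=k. \tag{3}
$$

For an isometric code, as in (2), the sum in (3) would equal $r$. With slow recurrent synapses, its average counts the neurons instead of the input dimensions.

When $r=1$, the persistent motion has an explicit form. Let $y:=\sqrt{\lambda_1}F_\parallel\in\mathbb R^k$, so that $(y,M)$ determines $(W_\parallel,M)$. Put $\gamma:=4\tau-2$. For $\tau>\frac12$, the Laguerre polynomial $L_k^{(\gamma-1)}$ has distinct positive zeros $\ell_1,\dots,\ell_k$. Set

$$
\nu_*:=\frac{4\tau\lambda_1\gamma}{\gamma+2k},\qquad m_a:=\frac{\nu_*}{\ell_a},\qquad M_*:=\operatorname{diag}(m_a),\qquad y_*:=(\sqrt{m_a})_{a=1}^k .
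$$

Let $\Omega$ be the skew-symmetric matrix with $\Omega_{ab}=\sqrt{m_am_b}/(\tau(m_b-m_a))$ for $a\ne b$.

**Theorem 2.** *Suppose $r=1<k$ and $\tau>\frac12$. Then*

$$
y(t)=e^{t\Omega}y_*,\qquad M(t)=e^{t\Omega}M_*e^{-t\Omega}
$$

*is a solution. Up to an orthogonal change of neural coordinates, it is the only solution $(y,M)$ outside $\mathcal N$ along which the spectrum of $M$ is constant. The set $\{(Oy_*,OM_*O^\top):O\in\mathrm O(k)\}$ is locally exponentially stable. On this set, the gain and the angular speed of the code are*

$$
g_1=\frac{2\tau k}{2\tau+k-1},\qquad \frac{\|dy/dt\|}{\|y\|}=\frac{\sqrt{(k-1)(4\tau-2)}}{2\tau}.
$$

Section 4 reduces the equations, and section 5 proves Theorem 1. Section 6 proves Theorem 2. Section 7 shows that the three regimes remain visible for nearby covariances of full rank. Two technical proofs are deferred to appendices A and B.

## 4 Reduced dynamics

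We use the time $s=t/\tau$, denote $d/ds$ by a prime, and write $\rho:=2\tau$ and $\theta:=2\tau-1$. Define

$$
X:=W_\parallel\Lambda^{1/2},\quad B:=M^{-1},\quad Y:=BX,\quad C:=YY^\top,\quad K:=Y^\top Y,
$$

$$
P:=Y^\top BY,\qquad U:=\rho\Lambda-K .
$$

Then $W_\perp(s)=e^{-\rho s}W_\perp(0)$, and this block does not affect the other variables. Substitution in (1) gives

$$
X'=\rho(Y\Lambda-X),\qquad M'=C-M,\qquad Y'=BYU-\theta Y, \tag{4}
$$

$$
U'=-PU-UP+2\theta K,\qquad (\log\det M)'=\operatorname{Tr}P-k. \tag{5}
$$

We use either $(X,M)$ or $(Y,M)$ as the state, and regard $\mathcal N$ as a set of such states.

Solutions are real analytic. By Rellich's theorem [10, section II.6], the eigenvalues $u_i(s)$ and unit eigenvectors $v_i(s)$ of $U(s)$ can be chosen analytic. By (5),

$$
u_i'=-2(v_i^\top Pv_i+\theta)u_i+2\theta\rho\,v_i^\top\Lambda v_i. \tag{6}
$$

The first lemma describes how $M$ degenerates. The case $\theta=0$ of identity (8) below is the decay law of [5, Lemma 2].

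**Lemma 1.** *The matrix $H:=e^{-s}B$ decreases to a limit $H_\infty\succeq0$, and*

$$
\int_0^\infty e^s\|HY\|^2ds<\infty,\qquad F_\perp(s)=e^{-\theta s}H(s)W_\perp(0). \tag{7}
$$

*If $\theta\le0$, then $\operatorname{rank}H_\infty\ge k-r>0$.*

*Proof.* By (4), $H'=-e^s(HY)(HY)^\top$. This gives the monotonicity and the integral bound, and the formula for $F_\perp$ is immediate.

Let $\Delta:=\rho M^2-W_\parallel W_\parallel^\top$. The terms containing $C$ cancel in its derivative, leaving

$$
\Delta'=-2\Delta+2\theta W_\parallel W_\parallel^\top. \tag{8}
$$

If $\theta\le0$, then $\Delta(s)\preceq e^{-2s}\Delta(0)$. So $\rho\|e^sMv\|^2\le\|\Delta(0)\|\|v\|^2$ on $\ker W_\parallel(s)^\top$, a space of dimension at least $k-r$. By the min-max principle, the $k-r$ smallest eigenvalues of $H^{-1}=e^sM$ stay bounded. ∎

Next consider the polynomial

$$
E(Y,M):=\frac\rho4\|\Lambda-K\|^2-\frac\theta4\|C-M\|^2 .
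$$

The first term is the similarity matching cost of [2], which is also a potential for Oja's subspace flow [11]. Adding a squared velocity follows an idea of Brayton and Moser [12].

**Lemma 2.** *Along solutions, $\nabla_YE=-YU+\theta MY=-MY'$ and $\nabla_ME=\frac\theta2M'$. Hence*

$$
E'=-\|B^{1/2}\nabla_YE\|^2+\tfrac\theta2\|M'\|^2. \tag{9}
$$

*If $\theta\le0$, then $Y$ and $M$ are bounded. At every critical point of $E$, we have $K=\Lambda\Pi$ for an orthogonal projection $\Pi$ commuting with $\Lambda$.*

*Proof.* The identities follow by differentiation, using $CY=YK$. If $\theta\le0$, then (9) bounds $K$, and $M'=C-M$ then bounds $M$.

At a critical point, $\theta(C-M)=0$ and $Y(\Lambda-K)=0$. Thus $K\Lambda=K^2$ is symmetric, so $K$ commutes with $\Lambda$. In a common eigenbasis, each eigenvalue of $K$ is either zero or the corresponding eigenvalue of $\Lambda$. ∎

## 5 Global analysis

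### 5.1 Equal timescales

By Lemma 1, solutions approach the singular boundary of $\mathcal D$, where we cannot linearize. We exclude the unwanted limits by showing that the flow expands volume near them.

**Lemma 3.** *If $\theta=0$, then for almost every initial state, $Y$ converges and $K\to\Lambda$.*

*Proof.* By (6), each $u_i$ has constant sign and $|u_i|$ is nonincreasing, so $u_i$ converges. By (9) and the bound on $M$, we have $\nabla_YE\to0$ along a sequence of times. By Lemma 2, $U$ then has a limit point $\Lambda(I-\Pi)\succeq0$. Hence either $U\to0$ or $\operatorname{Tr}U$ has a positive limit.

We show that the second alternative occurs only on a null set. On symmetric matrices, the map $Z\mapsto BZC+CZB$ has trace $\operatorname{Tr}B\operatorname{Tr}C+\operatorname{Tr}P$. The divergence of the vector field in the variables $(X,M)$ is therefore

$$
\operatorname{Tr}B\operatorname{Tr}U-\operatorname{Tr}P-kr-\tfrac12k(k+1).
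$$

Lemma 1 gives $\operatorname{Tr}B\ge e^s\operatorname{Tr}H_\infty$ with $\operatorname{Tr}H_\infty>0$. Equation (5) and the bound on $M$ give $\int_0^s\operatorname{Tr}P\le ks+O(1)$. Under the second alternative, the Jacobian determinant $J_s$ of the flow thus tends to infinity.

Let $\mathcal B_j$ be the set of initial states of this kind whose forward orbits lie in the ball of radius $j$. The flow is injective, so $\int_{\mathcal B_j}J_s$ is at most the volume of that ball. By Fatou's lemma, $\mathcal B_j$ is null. Every orbit is bounded, so $U\to0$ for almost every initial state.

Suppose now that $U\to0$, that is, $F_\parallel^\top F_\parallel\to I_r$. By (8), $I_k-F_\parallel F_\parallel^\top=H\Delta(0)H$. Therefore

$$
F_\parallel^\top F_\parallel\,(I_r-F_\parallel^\top F_\parallel)=(HF_\parallel)^\top\Delta(0)(HF_\parallel),
$$

and $\|U\|=O(\|HY\|^2)$. Since $HY$ is bounded, $\|Y'\|=e^s\|HYU\|=O(e^s\|HY\|^2)$. This is integrable by (7). ∎

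### 5.2 Fast recurrent synapses

For $\theta<0$, Lemma 2 exhibits (4) as a gradient flow in a metric that degenerates along every solution. Appendix A deals with this degeneracy and proves the following.

**Lemma 4.** *If $\theta<0$, then $Y$ converges for every initial state, and $K\to\Lambda$ for almost every initial state.*

### 5.3 Slow recurrent synapses

The set $\mathcal N$ consists of the pairs $(M,Y)$ that fail the Hautus test for controllability [13]. This suggests following the controllability Gramian

$$
G:=\int_0^\infty e^{-\xi M}Ce^{-\xi M}d\xi,\qquad MG+GM=C.
$$

Write $u:=\lambda_{\min}(U)$.

**Lemma 5.** *The set $\mathcal N$ equals $\{\det G=0\}$. It is null and is invariant in both time directions. Along a solution in $\mathcal N$, some eigenvalue of $M$ decays exactly as $e^{-s}$. Outside $\mathcal N$,*

$$
(\log\det G)'\ge2u\operatorname{Tr}B-2k\operatorname{Tr}P+(1-2\theta)k. \tag{10}
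$$

*Proof.* For $v\in\mathbb R^k$, let $\varphi_v(\xi):=Y^\top e^{-\xi M}v$, so that $v^\top Gv=\|\varphi_v\|^2_{L^2(0,\infty)}$. Thus $\ker G$ is the largest $M$-invariant subspace of $\ker Y^\top$, which identifies $\mathcal N$. The analytic function $\det G$ is nonzero when $M$ is diagonal with distinct entries and $Y$ has no zero row. So $\mathcal N$ is null.

For fixed $v\ne0$, the conditions $Y^\top v=0$ and $Mv\in\mathbb Rv$ define a linear subspace to which the vector field (4) is tangent. On it, $(Mv)'=-Mv$. This proves the invariance and the decay.

To prove (10), split the vector field into four variations.

- The variation $\delta Y=BYU$ gives $\delta G=BYUY^\top B$, as one checks in $MG+GM=C$. Hence $\delta G\succeq uBCB=u(GB+BG)$.
- The variation $\delta Y=-\theta Y$ gives $\delta G=-2\theta G$.
- The variation $\delta M=-M$ gives $\delta G=G$.
- For $\delta M=YY^\top$, Duhamel's formula gives $\delta\varphi_v=-h*\varphi_v$, a convolution on $[0,\infty)$ with $h(\xi):=Y^\top e^{-\xi M}Y\succeq0$. We have $\int\|h\|\le\int\operatorname{Tr}h=\operatorname{Tr}P$. Young's inequality yields $|v^\top\delta G\,v|\le2(\operatorname{Tr}P)\,v^\top Gv$.

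Adding these gives

$$
G'\succeq u(GB+BG)+(1-2\theta-2\operatorname{Tr}P)G.
$$

Taking the trace against $G^{-1}$ proves (10). ∎

Now let $\theta>0$. Put $\mu:=2\rho\lambda_1$ and $\mathcal R:=\{U\succ0,\ M\preceq\mu I\}$. By (6), $u_i'\ge2\theta\rho\lambda_r>0$ whenever $u_i\le0$. Hence $U$ becomes positive definite in finite time and stays so. If $U(0)\succeq0$, this happens immediately. From then on $C\prec\rho\lambda_1I$. It follows that every solution enters $\mathcal R$, and that solutions starting in $\mathcal R$ remain there with $M\prec\mu I$ for $s>0$.

On $\mathcal R\setminus\mathcal N$, define

$$
\Phi:=-\log(\det G\det M)-\log\det U-(2k+1)\log\det M .
$$

Here $G\preceq\frac12\rho\lambda_1B$, so each of the three terms is bounded below. On a sublevel set of $\Phi$, the determinants of $G$, $U$ and $M$ are therefore bounded away from zero. Thus the sublevel sets are compact subsets of $\mathcal R\setminus\mathcal N$.

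By (5),

$$
(\log\det U)'=-2\operatorname{Tr}P+2\theta\operatorname{Tr}(KU^{-1}), \tag{11}
$$

and $\operatorname{Tr}(KU^{-1})\ge\rho\lambda_r/u-r$. When (5), (10) and (11) are combined, the terms in $\operatorname{Tr}P$ cancel:

$$
\Phi'\le c_0-2u\operatorname{Tr}B-\frac{2\theta\rho\lambda_r}{u}\le c_0-c_1\sqrt{\operatorname{Tr}B}, \tag{12}
$$

where $c_0:=k(2k+1)+2\theta(k+r)$ and $c_1:=4\sqrt{\theta\rho\lambda_r}$. We use $\Phi$ as an average Lyapunov function, in the spirit of persistence theory [14].

**Lemma 6.** *Suppose $\theta>0$. There are constants $T$ and $\Phi_*$, depending only on $\Lambda$, $k$ and $\tau$, such that every solution starting in $\mathcal R\setminus\mathcal N$ satisfies*

$$
\Phi(T)\le\max\{\Phi(0)-1,\ \Phi_*\}.
$$

*Proof.* Let $b_T:=e(c_0T+1)^2/c_1^2$, and fix $T>1$ with $e^{T-1}>\mu b_T$. Let $\mathcal C$ be the set of states with $U\succeq0$ and $M\preceq\mu I$ for which $\operatorname{Tr}B\le b_T$ holds both initially and after time $T-1$. This set is compact.

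By Lemma 5, a state in $\mathcal N$ with $M\preceq\mu I$ has $\operatorname{Tr}B\ge e^{T-1}/\mu>b_T$ after time $T-1$. So $\mathcal C$ is disjoint from $\mathcal N$, and its image after time $T-1$ is a compact subset of $\mathcal R\setminus\mathcal N$. Let $\Phi_*$ be an upper bound for $\Phi$ on that image.

Suppose $\Phi(T)>\Phi(0)-1$. Then (12) gives $\int_0^T\sqrt{\operatorname{Tr}B}\le(c_0T+1)/c_1$. Since $H$ decreases, $\operatorname{Tr}B\ge e^{-1}\operatorname{Tr}B(s)$ throughout $[s-1,s]$. Hence $\operatorname{Tr}B(s)\le b_T$ for $s\in[1,T]$. The state at time $1$ therefore lies in $\mathcal C$, and $\Phi(T)\le\Phi_*$. ∎

*Remark.* This subsection does not use $r<k$. It thus also bounds $M^{-1}$ outside $\mathcal N$ when $A\succ0$ and $\tau>\frac12$. The analogous statement at $\tau=\frac12$ in [5, Lemma 3] needs a larger null set. If the rows of $W(0)$ lie in the span of fewer than $k$ eigenvectors of $A$, they stay there, and Lemma 1 gives $\det M\to0$ even outside $\mathcal N$. We do not use that statement.

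### 5.4 Proof of Theorem 1

Suppose $\theta\le0$. By Lemmas 3 and 4, for almost every initial state $Y\to Q\Lambda^{1/2}$ with $Q^\top Q=I_r$. Then $M'=C-M$ and $W_\parallel=MF_\parallel$ give (2). By (7),

$$
e^{\theta s}F_\perp\to H_\infty W_\perp(0),\qquad\text{where }-\theta s=(1/\tau-2)t .
$$

The matrix $H_\infty$ is nonzero and does not depend on $W_\perp(0)$. By Fubini's theorem, $\|H_\infty W_\perp(0)\|^2\notin\{0,k-r\}$ for almost every initial state. Excluding $0$ proves (i). Excluding $k-r$ proves (ii), because orthonormal rows would require $\|F\|^2\to k$.

Suppose $\theta>0$ and the initial state is not in $\mathcal N$. The solution enters $\mathcal R\setminus\mathcal N$. By iterating Lemma 6 and using $\Phi'\le c_0$, we see that it eventually stays in the compact set $\{\Phi\le\Phi_*+c_0T\}$. There $M\succeq cI$ for some $c=c(\Lambda,k,\tau)>0$. Since $r<k$, the matrix $C$ has a unit null vector $v$, and $v^\top M'v=-v^\top Mv\le-c$. Thus $\|M'\|\ge c$.

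Second derivatives are bounded on the compact set, so any convergent component has derivative tending to zero. Therefore $M$ does not converge. If $F$ converged, so would $C$ and hence $M$. If $W$ converged, then $X'\to0$, so $Y$ and hence $M$ would converge by (4). Equation (7) gives $F_\perp\to0$.

Finally, $U\succ0$ means that every $g_i<\rho$. By (5) and (11),

$$
\big(\tfrac12\log\det U+\log\det M\big)'=\theta\sum_{i=1}^r\frac{g_i}{\rho-g_i}-k .
$$

The function being differentiated is eventually bounded, so averaging gives (3). ∎

## 6 Rotating solutions for rank-one inputs

Let $r=1$ and $\gamma=2\theta>0$, so that $Y=y$. As in the solvable many-body models of Calogero [15], we use polynomial coefficients as coordinates. Define

$$
p(z):=\det(I+zM)=\sum_{j=0}^kp_jz^j,\qquad q(z):=z\,p(z)\,y^\top(I+zM)^{-1}y=\sum_{j=0}^kq_jz^j .
$$

Then $p_0=1$, $q_0=0$, $q_1=\|y\|^2$ and $q_k=Pp_k$.

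Outside $\mathcal N$, the spectrum of $M$ is simple and the components $y_a$ of $y$ in its eigenbasis are nonzero. The roots of $p$ and the residues of $q/p$ determine the eigenvalues and the $y_a^2$ smoothly. So $(p,q)$ are coordinates on the space of $\mathrm O(k)$-orbits.

**Lemma 7.** *With $\nu:=4\tau\lambda_1-2q_1$ and $P=q_k/p_k$, we have for $1\le j\le k$*

$$
p_j'=q_j-jp_j,\qquad q_j'=-(\gamma+j-1)q_j+\nu(Pp_{j-1}-q_{j-1}). \tag{13}
$$

*Proof.* By (4), $M'=yy^\top-M$ and $y'=\frac12(\nu B-\gamma I)y$. For every scalar $h$, we have $\det(I+z(M+hyy^\top))=p+hq$. So the variation $\delta M=yy^\top$ gives $\delta p=q$ and $\delta q=0$.

The coefficient $p_j$ has degree $j$ in $M$, while $q_j$ has degree $j-1$ in $M$ and degree $2$ in $y$. This accounts for the linear decay terms. Since $B(I+zM)^{-1}=B-z(I+zM)^{-1}$, the variation $\delta y=\frac\nu2By$ gives $\delta q=\nu z(Pp-q)$. ∎

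At an equilibrium of (13), $q_j=jp_j$ and $P=k$. Hence

$$
j(\gamma+j-1)p_j=\nu(k-j+1)p_{j-1},\qquad p_j=\binom kj\frac{\nu^j}{(\gamma)_j}, \tag{14}
$$

where $(\gamma)_j$ is the rising factorial. The relation $\nu=4\tau\lambda_1-2k\nu/\gamma$ forces $\nu=\nu_*$. So there is exactly one equilibrium. Appendix B reduces its eigenvalue problem to the zeros of a Wilson polynomial and proves the following.

**Lemma 8.** *Every eigenvalue of the Jacobian of (13) at its equilibrium has negative real part.*

*Proof of Theorem 2.* By (14), the equilibrium polynomial $p(z)$ is a multiple of $L_k^{(\gamma-1)}(-\nu_*z)$. Thus $p(z)=\prod_a(1+zm_a)$, and $q=z\,dp/dz$ says that $y_a^2=m_a$. The equilibrium is therefore the orbit of $(y_*,M_*)$, and Lemma 8 gives its exponential stability. If the spectrum of $M$ is constant along a solution, then the $p_j$ and $q_j=jp_j$ are constant. This gives uniqueness.

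The vector field is tangent to the orbit. In the time $t$, its value at $(y_*,M_*)$ is thus $(\Omega y_*,\Omega M_*-M_*\Omega)$ for some skew-symmetric $\Omega$. The off-diagonal entries of $\tau\,dM/dt=yy^\top-M$ identify $\Omega$ with the matrix in section 3. Equivariance under $\mathrm O(k)$ then gives the stated solution.

By (14), $\sum_a\ell_a^{-1}=p_1/\nu_*=k/\gamma$ and $\sum_a\ell_a=\nu_*p_{k-1}/p_k=k(\gamma+k-1)$. The first identity gives the value of $g_1=p_1/\lambda_1$. At $(y_*,M_*)$ we have $dy_a/dt=(\ell_a-\gamma)y_a/(2\tau)$, so

$$
4\tau^2\,\frac{\|dy/dt\|^2}{\|y\|^2}=\frac{\sum_a(\ell_a-\gamma)^2/\ell_a}{\sum_a1/\ell_a}=\gamma(k-1).\qquad∎
$$

## 7 Nearly rank-deficient inputs

The three regimes also affect positive definite covariances, which are the setting of [5].

**Corollary 1.** *Fix $A$, $\tau$ and an initial state $(W_0,M_0)\notin\mathcal Z$ as in Theorem 1. Solve (1) from this state with a positive definite covariance $\tilde A$ in place of $A$.*

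*(i) If $\tau<\frac12$, then $\sup_t\|F(t)\|\to\infty$ as $\tilde A\to A$.*

*(ii) If $\tau=\frac12$, then $\|FF^\top-I_k\|\le\|M_0^{-1}\|^2\|W_0W_0^\top-M_0^2\|$ for all $t$ and all $\tilde A$.*

*(iii) If $\tau>\frac12$ and $\tilde A$ is close enough to $A$, then $M$ does not converge. Moreover, $Wv\to0$ for every eigenvector $v$ of $\tilde A$ beyond the first $r$.*

*Proof.* Part (i) follows from Theorem 1 and continuous dependence on finite time intervals. For (ii), identity (8) applied to all of $W$ gives $FF^\top-I_k=H(W_0W_0^\top-M_0^2)H$, where $0\prec H\preceq M_0^{-1}$.

For (iii), consider the compact set $\mathcal K:=\{\Phi\le\Phi_*+1,\ \|W_\perp\|\le1\}$, defined using $A$. By Lemma 6, the time-$T$ map for $A$ sends $\mathcal K$ into its interior, and the solution from $(W_0,M_0)$ reaches that interior. Both properties persist for $\tilde A$ near $A$. The perturbed solution therefore stays in a compact set and eventually satisfies $M\succeq\tilde cI$, where $\tilde c:=e^{-T}\min_{\mathcal K}\lambda_{\min}(M)$.

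If $\tilde Av=\lambda v$ with $\lambda<\tilde c$, then $(Wv)'=\rho(\lambda B-I)Wv$ shows that $Wv\to0$. For $\tilde A$ close to $A$, this covers its $n-r$ smallest eigenvalues. So $F\tilde AF^\top$ is within $o(1)$ of a matrix of rank at most $r$, and $\liminf\|M'\|\ge\tilde c$. As in section 5.4, $M$ does not converge. ∎

## 8 Discussion

When a network has surplus neurons, matching the two synaptic timescales is necessary for its filters to converge. Faster recurrent synapses make it exponentially sensitive to unfamiliar stimuli. Slower ones keep its weights and responses in motion. Even at $\tau=\frac12$, the limiting filters are generically not orthonormal, because $M$ degenerates at exactly the rate that offsets the decay of $WW^\top-M^2$. Initializing with $WW^\top=M^2$, which [5] suggests as a way to speed up learning, removes this defect.

Theorem 2 gives a deterministic mechanism for representational drift. The responses of individual neurons change indefinitely, while all inner products between population responses to familiar stimuli stay fixed. The speed grows like $\sqrt{k-1}$ and, for fixed $k$, is greatest at $\tau=1$.

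The stability in Theorem 2 is local. We have not proved that every solution outside $\mathcal N$ approaches the rotating one, and for $r\ge2$ we have not identified the attractor. Our results concern the continuum limit, and the corresponding statements for the online algorithm remain open.

## Appendix A: Convergence with fast recurrent synapses

*Proof of Lemma 4.* Here $0<\rho<1$. Constants may depend on the solution.

**Step 1: the weights converge.** By Lemma 2, the orbit is bounded, $E$ decreases to a limit $E_\infty$, and $-E'\ge c\|\nabla E\|^2$. The Łojasiewicz inequality [16] states that near any point $w$, a real analytic function satisfies $|E-E(w)|^\alpha=O(\|\nabla E\|)$ for some $\alpha\in(0,1)$.

Cover the compact limit set of the orbit by finitely many such neighborhoods. This gives $\alpha<1$ with $(E-E_\infty)^\alpha=O(\|\nabla E\|)$ for large $s$. While $E>E_\infty$, the norm $\|\nabla E\|$ is then at most a constant times $-((E-E_\infty)^{1-\alpha})'$. If $E$ reaches $E_\infty$, then $\nabla E$ vanishes afterwards. In both cases $\int_0^\infty\|\nabla E\|<\infty$. Since $M'=\frac2\theta\nabla_ME$ and $X'=M'Y-\nabla_YE$, the limits $M_\infty$ and $X_\infty$ exist.

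**Step 2: $Y$ converges.** By integrability, we can choose $s_j\uparrow\infty$ with $s_{j+1}-s_j\to0$ and $\nabla E(s_j)\to0$. Then $X'(s_j)\to0$, so $Y(s_j)\to Y_\infty:=X_\infty\Lambda^{-1}$. The pair $(Y_\infty,M_\infty)$ is critical for $E$. Hence $M_\infty=Y_\infty Y_\infty^\top$, and by Lemma 2,

$$
U(s_j)\to U_\infty:=\Lambda(\rho I-\Pi).
$$

This matrix is invertible because $0<\rho<1$. By (9),

$$
\operatorname{Tr}(PU^2)=\|B^{1/2}(\theta MY-\nabla_YE)\|^2\le O(1)-2E'.
$$

In a small fixed ball around $U_\infty$ we have $U^2\succeq cI$. There, (5) gives $\|U'\|=O(1+\operatorname{Tr}P)=O(1-E')$. Until it leaves the ball, $U$ therefore moves a distance

$$
O\big(s_{j+1}-s_j+E(s_j)-E(s_{j+1})\big)=o(1)
$$

during $[s_j,s_{j+1}]$. So for large $j$ it does not leave the ball, and $U\to U_\infty$.

Let $\bar Y$ be any limit point of $Y$. Convergence of $U$ gives $\|\bar Y\|=\|Y_\infty\|$. Also $M_\infty\bar Y=X_\infty=M_\infty Y_\infty$, so $Y_\infty^\top(\bar Y-Y_\infty)=0$. By Pythagoras' theorem, $\bar Y=Y_\infty$.

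**Step 3: $\Pi=I$ almost everywhere.** We use the following standard fact. For a smooth vector field, the points whose orbits converge to an equilibrium having an eigenvalue with positive real part form a null set. Indeed, by the center-stable manifold theorem [17, Theorem III.7], orbits that remain near such an equilibrium lie in a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such equilibria, and preimages of null sets under the time-one map are null (compare [18]).

For $\epsilon_0>0$, put $\epsilon:=\epsilon_0e^{-s}$, $Z:=\epsilon B$ and $d\sigma:=ds/\epsilon$. Then (4) becomes the polynomial system

$$
\frac{dY}{d\sigma}=ZYU-\theta\epsilon Y,\qquad \frac{dZ}{d\sigma}=-(ZY)(ZY)^\top,\qquad \frac{d\epsilon}{d\sigma}=-\epsilon^2 .
$$

Its solution converges to $(Y_\infty,\epsilon_0H_\infty,0)$, where $H_\infty Y_\infty=0$ by (7). At this equilibrium the last two block rows of the Jacobian vanish, and the first diagonal block is

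$$
\delta Y\mapsto\epsilon_0H_\infty\,\delta Y\,U_\infty .
$$

By Lemma 1, $H_\infty$ has a positive eigenvalue. If $\Pi\ne I$, so does $U_\infty$, and hence so does the Jacobian.

The triples $(Y(0),\epsilon_0M(0)^{-1},\epsilon_0)$ that lead to $\Pi\ne I$ therefore form a null set. The projection $\Pi$ does not depend on $\epsilon_0$. By Fubini's theorem, the corresponding pairs $(Y(0),M(0))$ also form a null set. ∎

## Appendix B: Stability of the rotating solution

*Proof of Lemma 8.* Suppose $\zeta$ is an eigenvalue with $\operatorname{Re}\zeta\ge0$. By the first equation in (13), its eigenvector has the form $\delta p_j=p_j\varepsilon_j$ and $\delta q_j=(\zeta+j)p_j\varepsilon_j$. Here $\varepsilon_0=0$ and the $\varepsilon_j$ do not all vanish. Then

$$
\delta P=\zeta\varepsilon_k,\qquad \eta:=\frac{\delta\nu}{\nu_*}=-\frac{2k}\gamma(\zeta+1)\varepsilon_1 .
$$

**Step 1: the characteristic equation.** Put

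$$
d_j:=\frac{(\zeta+\gamma)_j(\zeta+1)_j}{j!\,(\gamma)_j}\ne0,\qquad b_j:=\frac{(-\zeta)_j}{j!}.
$$

Linearizing the second equation in (13) and using (14) gives

$$
(k-j+1)\frac{d_j}{d_{j-1}}\varepsilon_j=(k-j+1-\zeta)\varepsilon_{j-1}+(k-j+1)\eta+\zeta\varepsilon_k. \tag{15}
$$

For $j=1$ the left side equals $-\frac\eta2(\zeta+\gamma)$, so

$$
\zeta\varepsilon_k=-\tfrac\eta2(\zeta+\gamma+2k). \tag{16}
$$

The last two terms of (15) therefore add up to $-\frac\eta2(\zeta+\gamma+2j-2)$. If $\eta=0$, all the $\varepsilon_j$ vanish by induction. Hence $\eta\ne0$.

Multiply (15) by $b_{k-j+1}d_{j-1}$ and sum over $j$. Since $(m-\zeta)b_m=(m+1)b_{m+1}$, the sum telescopes. Using $b_1=-\zeta$ and (16), we obtain

$$
\chi_k:=\sum_{j=0}^k(\zeta+\gamma+2j)\,d_j\,b_{k-j}=0 .
$$

**Step 2: evaluating the sum.** With $a:=\zeta+\gamma$, the generating function is

$$
\sum_{k\ge0}\chi_kz^k=(1-z)^\zeta\Big(a+2z\frac d{dz}\Big)\,{}_2F_1(a,\zeta+1;\gamma;z).
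$$

For small $z$, the quadratic transformation [19, Theorem 3.1.1] states that

$$
{}_2F_1(a,b;1+a-b;z)=(1-z)^{-a}\,{}_2F_1\Big(\frac a2,\frac{a+1}2-b;1+a-b;\frac{-4z}{(1-z)^2}\Big).
$$

Apply it with $b=\zeta+1$. The operator $a+2z\,d/dz$ multiplies $z^m(1-z)^{-a-2m}$ by $(a+2m)(1+z)/(1-z)$. Also $(a+2m)(a/2)_m=a(a/2+1)_m$. Therefore

$$
\sum_{k\ge0}\chi_kz^k=a\sum_{m\ge0}\frac{\big(\frac{\zeta+\gamma+2}2\big)_m\big(\frac{\gamma-\zeta-1}2\big)_m}{m!\,(\gamma)_m}\cdot\frac{(-4z)^m(1+z)}{(1-z)^{\gamma+1+2m}} .
$$

For $m\le k$, the coefficient of $z^k$ in the last fraction is

$$
\frac{(-4)^m(\gamma+2k)\Gamma(\gamma+k+m)}{(k-m)!\,\Gamma(\gamma+1+2m)}=\frac{(\gamma+2k)(\gamma)_k}{\gamma\,k!}\cdot\frac{(-k)_m(k+\gamma)_m}{\big(\frac{\gamma+1}2\big)_m\big(\frac{\gamma+2}2\big)_m}.
$$

Since $a\ne0$, the equation $\chi_k=0$ becomes

$$
{}_4F_3\Big(-k,\ k+\gamma,\ \frac{\zeta+\gamma+2}2,\ \frac{\gamma-\zeta-1}2;\ \gamma,\ \frac{\gamma+1}2,\ \frac{\gamma+2}2;\ 1\Big)=0. \tag{17}
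$$

**Step 3: locating the zeros.** We recall two properties of Wilson polynomials [20], [21, section 9.1]. For parameters $a_1,\dots,a_4$ with sum $S$, let

$$
w_j:={}_4F_3(-j,\ j+S-1,\ a_1+i\xi,\ a_1-i\xi;\ a_1+a_2,\ a_1+a_3,\ a_1+a_4;\ 1).
$$

First, $w_j\prod_{l=2}^4(a_1+a_l)_j$ is symmetric in the four parameters. Second,

$$
-(a_1^2+\xi^2)w_j=\alpha_jw_{j+1}-(\alpha_j+\beta_j)w_j+\beta_jw_{j-1},
$$

where $\beta_0=0$ and

$$
\alpha_j=\frac{(j+S-1)\prod_{l=2}^4(j+a_1+a_l)}{(2j+S-1)(2j+S)},\qquad \beta_j=\frac{j\prod_{2\le l<m\le4}(j+a_l+a_m-1)}{(2j+S-2)(2j+S-1)} .
$$

Write $\zeta=-\frac32+2i\xi$ with $\xi\in\mathbb C$. Equation (17) says that $w_k=0$ for the parameters $(\frac\gamma2+\frac14,\frac\gamma2-\frac14,\frac14,\frac34)$. Their pairwise sums are positive, and $S=\gamma+1>1$. By symmetry, we may reorder them so that $a_1=\frac14$. Then $\alpha_j>0$ for $j\ge0$ and $\beta_j>0$ for $j\ge1$.

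Since $w_0=1$ and $w_k=0$, the recurrence makes $-(\frac1{16}+\xi^2)$ an eigenvalue of the generator of a birth-and-death chain on $\{0,\dots,k-1\}$ that is killed on reaching $k$. The eigenvalues of such a generator are real and negative. Thus $\xi^2>-\frac1{16}$, so $|\operatorname{Im}\xi|<\frac14$ and $\operatorname{Re}\zeta<-1$. This contradicts $\operatorname{Re}\zeta\ge0$. ∎
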